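# Can Anything Beat the Train-Validation Split in Meta-Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning algorithms usually split the $n$ examples of each task into $n_1$ for training and $n_2$ for validation. The split appears to waste data, and earlier work has compared it with particular alternatives in linear models. We compare it with every possible procedure.

Given $T$ past tasks and $M$ arbitrary inner algorithms, we prove that the minimax excess classification loss is of order $\min\{1,\sqrt{\log M/((T+1)n_2)}\}$, and that a single split attains it. The rate does not depend on $n_1$. Thus no reuse of the training data can improve the worst-case rate, even with full knowledge of the algorithms and unlimited computation. For $T=0$, this says that hold-out selection is minimax optimal. With a tuned ratio, the split is also optimal against algorithms trained on all $n$ examples.

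We then determine when reuse helps. For $\beta$-uniformly stable inner algorithms and many tasks, the effective validation size is $\min\{n,n_2+\beta^{-2}\}$, up to a logarithmic factor, and cross-validation attains it. If no data are held out, the train-train method is minimax optimal, and its bias of order $\beta$ is unavoidable.

## 1 Introduction

A meta-learner uses past tasks to decide how it will learn the next one. It picks an initialization, a representation or a regularizer, and thereby an *inner algorithm*. The standard way to score a candidate is to train it on $n_1$ examples of each task and test it on the remaining $n_2$. With no past tasks, this is the hold-out method of model selection.

Bai et al. (2021) asked whether this split is necessary and whether it is optimal. In the linear centroid model, they compared it with the *train-train method*, which trains and scores on the same data. They found that train-train can be inconsistent, but that it wins by a constant factor on noiseless Gaussian data.

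A comparison between two methods leaves the general problem open. Data can also be reused through cross-validation, the bootstrap, complexity penalties or Bayesian averaging. Any of these might reduce the required number of tasks by a factor as large as $n/n_2$.

> **Question:** Among *all* procedures, when is the train-validation split necessary, and when is it optimal?

We answer this in the minimax sense. Let $M$ be the number of candidate inner algorithms, let $T\ge0$ be the number of past tasks, and put
$$\kappa=\frac{\log M}{T+1}.$$
Our contributions are the following.

- **The split is optimal** (Theorem 1). For every $n_1$, the minimax excess loss is of order $\min\{1,\sqrt{\kappa/n_2}\}$ for classification and $\min\{1,\kappa/n_2\}$ for square loss. The lower bound already holds for choosing a representation under a linear classifier.

- **The split is necessary** (Theorem 1). If $n_2=0$, no meta-learner is consistent in the worst case, even with two candidates and $T\to\infty$.

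- **The cost of withholding data cannot be avoided** (Theorem 2). Suppose the benchmark trains on all $n$ examples and the learning curves have slope at most $s$. The minimax rate is then $\min\{1,\sqrt{\kappa/n}+(s\kappa)^{1/3}+s\}$, and a tuned split attains it.

- **Stability determines how much data can be reused** (Theorem 3). For uniformly stable algorithms, we find the minimax rate up to constants when $n_2=0$ or $\kappa$ is large, and up to a factor $\sqrt{\log(en)}$ otherwise.

### 1.1 Related work

**Sample splitting in meta-learning.** Denevi et al. (2018) introduced the centroid model studied by Bai et al. (2021). Saunshi et al. (2021) showed that splitting favors low-rank linear representations. These papers analyze specific objectives. Aliakbarpour et al. (2024) and Alon et al. (2024) study how many examples per task are needed in the model of Baxter (2000). Their benchmark is the best hypothesis in a class, whereas ours is the few-shot loss of an algorithm.

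**Cross-validation.** Blum et al. (1999) proved that cross-validation estimates the risk of the averaged hypothesis at least as well as a single hold-out. General oracle inequalities for cross-validation and its variants scale with the size of one validation fold (van der Vaart et al., 2006; Maillard et al., 2021).

Two lower bounds are closest to ours. Nachum et al. (2025) construct learning rules for which the $K$-fold risk estimate is no more accurate, in order, than a single fold. Their bound concerns that particular estimate. Luo and Barber (2024) prove limits for tests that treat the algorithm as a black box on an infinite domain. Our bounds cover all procedures, including those that know the algorithms. They also concern prediction, which does not require estimating any risk or identifying the best candidate.

**Aggregation.** The classical minimax theory treats the candidates as fixed functions (Nemirovski, 2000; Tsybakov, 2003). In our setting, such instances give lower bounds with $n$ in place of $n_2$. For affine estimators in Gaussian noise, splitting can be avoided at no cost (Dalalyan and Salmon, 2012; Bellec, 2018). To our knowledge, it was not known whether the dependence on $n_2$ is unavoidable for general algorithms.

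**Stability.** Uniform stability is due to Bousquet and Elisseeff (2002). Nguyen-Cung and Nguyen (2026) proved the sharp concentration inequality that we use, improving on Feldman and Vondrák (2019) and Bousquet et al. (2020). Dewasurendra (2026) proved a matching lower bound for the generalization gap using many independent features, as we do in Appendix C.4. A large generalization gap does not by itself rule out a better selection procedure.

## 2 Preliminaries

**Tasks.** Inputs lie in a finite set $\mathcal X$ of unrestricted size, and labels lie in $\{\pm1\}$. A predictor is a function $f:\mathcal X\to[-1,1]$. Unless stated otherwise, its loss is
$$\ell(f,(x,y))=\tfrac12(1-yf(x)).$$
This is the error probability of a randomized classifier with mean output $f(x)$. We write $\ell(f,p)=\mathbb E_{z\sim p}\ell(f,z)$.

Let $N=T+1$. Tasks $p_1,\dots,p_N$ are drawn independently from an unknown distribution $\Pi$. We observe samples $S_t\sim p_t^n$, where $n=n_1+n_2\ge1$. The last task is the new one.

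**Inner loop.** We are given $M\ge2$ algorithms $\mathcal A_1,\dots,\mathcal A_M$, each mapping $n_1$ examples to a predictor. Their meta-test losses are
$$L_j(\Pi)=\mathbb E_{p\sim\Pi}\,\mathbb E_{S\sim p^{n_1}}\,\ell(\mathcal A_j(S),p).$$
An algorithm is *$\beta$-stable* if replacing one training example changes its loss at every point by at most $\beta$. Every algorithm is $1$-stable.

**Outer loop.** A meta-learner is any map from $(S_1,\dots,S_N)$ to a predictor $\hat f$. It may depend on the inner algorithms in any way, and it need not output one of their predictors. Randomization gives no benefit, since our losses are convex in $f$. The minimax excess loss is
$$\mathfrak R_\beta(n_1,n_2)=\sup_{\mathcal X,\ \beta\text{-stable }\mathcal A_1,\dots,\mathcal A_M}\ \inf_{\hat f}\ \sup_\Pi\Big\{\mathbb E\,\ell(\hat f,p_N)-\min_jL_j(\Pi)\Big\}.$$
We write $\mathfrak R=\mathfrak R_1$. We write $\mathfrak R^{\rm sq}$ for the analogue with unrestricted algorithms and loss $(y-f(x))^2$.

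Let $S_t^{\sf tr}$ be the first $n_1$ examples of $S_t$, and let $S_t^{\sf val}$ be the rest. Three meta-learners will appear.

> **Train-val method.** Output $\mathcal A_{\hat\jmath}(S_N^{\sf tr})$, where $\hat\jmath$ minimizes
> $$\sum_{t=1}^N\frac1{n_2}\sum_{z\in S_t^{\sf val}}\ell(\mathcal A_j(S_t^{\sf tr}),z).$$

> **Cross-validation method.** Average both the train-val criterion and the output predictor over the $n$ cyclic shifts of each sample.

> **Train-train method** ($n_2=0$). Output $\mathcal A_{\hat\jmath}(S_N)$, where $\hat\jmath$ minimizes
> $$\sum_{t=1}^N\frac1n\sum_{z\in S_t}\ell(\mathcal A_j(S_t),z).$$

Ties go to the smallest index. Unlike in Bai et al. (2021), the new task contributes its own term to each criterion. This removes the error caused by variation between tasks, as in the reduction from meta-learning to multitask learning of Aliakbarpour et al. (2024).

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

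## 3 The optimality of sample splitting

### 3.1 A fixed split

Our main result places no assumptions on the algorithms or the tasks.

**Theorem 1 (The split is optimal and necessary).** *Let $T\ge0$ and $M\ge2$.*

*(a) (Classification.) For all $n_1\ge0$ and $n_2\ge1$,*
$$\mathfrak R(n_1,n_2)\asymp\min\Big\{1,\sqrt{\frac{\log M}{(T+1)\,n_2}}\Big\},$$
*and the train-val method attains this rate.*

*(b) (Square loss.) In the same range, $\mathfrak R^{\rm sq}(n_1,n_2)\asymp\min\{1,\kappa/n_2\}$. Exponential weighting on the validation splits attains this rate.*

*(c) (No split.) For all $n\ge1$, $\mathfrak R(n,0)\ge1/4$.*

In the worst case, therefore, the training split contributes at most a constant factor to validation, however large it is. This has consequences even for a single task. The rate $\sqrt{K\log M/n}$ for competing with algorithms trained on $K-1$ out of $K$ folds cannot be improved by any procedure. Nor can any procedure with $n$ examples be guaranteed to approach the better of two algorithms trained on $n-1$.

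**Proof intuitions.** The examples are exchangeable, so we cannot make a designated training part uninformative. Instead, we make the information about the best algorithm grow *exponentially* with the sample size.

We use a version of the rare and weak feature model (Ingster, 1997; Donoho and Jin, 2008). There are $M$ blocks of $d$ features. In one block, a fraction $\eta$ of the features have correlation $\gamma$ with the label, and these features are redrawn for each task. Algorithm $j$ takes a weighted vote over block $j$.

The evidence about the block in $k$ examples is governed by $d\eta^2(1+\gamma^2)^k$. In any ordering of the sample, most of it arrives with the last $O(\gamma^{-2})$ examples. Taking $\gamma^{-2}\asymp n_2$ makes the entire sample about as informative as its validation split. The proof is in Appendix A.

### 3.2 The optimal split ratio

The benchmark in Theorem 1 trains on only $n_1$ examples. We now charge the split for the examples it withholds.

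Suppose each $\mathcal A_j$ accepts samples of every size $k\le n$, with meta-test loss $L_{j,k}(\Pi)$. Define $\mathfrak R^{\rm full}_s$ like $\mathfrak R$, with two changes. The benchmark is $\min_jL_{j,n}(\Pi)$, and $\Pi$ is restricted to satisfy
$$|L_{j,k}(\Pi)-L_{j,k-1}(\Pi)|\le s\qquad\text{for all }j\text{ and }1\le k\le n.$$

**Theorem 2 (Optimality against the full-sample benchmark).** *For all $T\ge0$, $M\ge2$, $n\ge1$ and $s\in(0,1]$,*
$$\mathfrak R_s^{\rm full}\asymp\min\big\{1,\ \sqrt{\kappa/n}+(s\kappa)^{1/3}+s\big\}.$$
*The train-val method attains this rate with $n_2=\min\{n,\lceil(\kappa/s^2)^{1/3}\rceil\}$.*

The cube-root term comes from balancing lost training data against validation noise. The theorem shows that procedures which never split must pay it too. The proof is in Appendix B.

## 4 When can the training data be reused?

### 4.1 Minimax rates for stable algorithms

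Many inner loops are strongly regularized, and for them the conclusion changes. Define
$$r(\beta)=\min\Big\{1,\ \sqrt{\frac\kappa{n_2}},\ \sqrt{\frac\kappa n}+\beta(\sqrt\kappa+\kappa)\Big\}.$$

**Theorem 3 (Stable inner algorithms).** *Let $T\ge0$, $M\ge2$ and $\beta\in[0,1]$.*

*(a) (With held-out data.) If $n_2\ge1$, then*
$$r(\beta')\lesssim\mathfrak R_\beta(n_1,n_2)\lesssim r(\beta),$$
*where $\beta'=\beta$ if $\kappa\ge2500$, and $\beta'=\beta/\sqrt{\log(en)}$ otherwise. Cross-validation attains the upper bound without knowing $\beta$.*

*(b) (Without held-out data.) We have*
$$\mathfrak R_\beta(n,0)\asymp\min\big\{1,\ \sqrt{\kappa/n}+\beta(1+\kappa)\big\},$$
*and the train-train method attains this rate.*

**Implications.** When $\kappa\le1$, we have $r(\beta)\asymp\sqrt{\kappa/n_{\rm eff}}$, where
$$n_{\rm eff}=\min\{n,\ n_2+\beta^{-2}\}.$$
Stability is thus worth about $\beta^{-2}$ validation examples per task. The train-val method cannot collect this benefit. On algorithms that ignore their input, it reads only $n_2$ examples per task, so Theorem 1 with $n_1=0$ applies to it.

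Part (b) shows that no procedure can remove the worst-case bias of train-train. In contrast, if each task supplies one more example than the inner algorithm uses, the excess loss tends to zero as $T\to\infty$.

The upper bounds hold for any loss in $[0,1]$, provided the cross-validation output is taken from a uniformly random shift. For convex Lipschitz losses, regularizing toward a centroid with fixed strength gives $\beta=O(1/n_1)$ (Bousquet and Elisseeff, 2002). Data reuse can therefore help such inner loops without the realizability assumption of Bai et al. (2021).

### 4.2 Overview of techniques

**Upper bounds.** Exchangeability of the tasks reduces each upper bound to a moment generating function on one task. The rest is concentration.

**Many tasks.** The weighted vote of Theorem 1 is stable on typical samples. A Lipschitz extension makes it stable everywhere. This step causes the factor $\sqrt{\log(en)}$.

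**Few tasks.** The term $\beta\kappa$ needs a different algorithm. It uses the best feature in its block, with confidence proportional to that feature's lead. The likelihood ratios are now heavy-tailed, so we combine fractional moments with an entropy argument. The proof is in Appendix C.

## 5 Conclusion

For unrestricted inner algorithms, the train-validation split is necessary and minimax optimal. For stable algorithms, cross-validation improves on it by an amount that we determine up to a factor $\sqrt{\log(en)}$.

Closing that gap remains open. Our lower bounds are also worst-case over families of algorithms, and they use very high-dimensional inputs. It would be interesting to know how the rates change when the dimension is restricted.

## References

- Aliakbarpour, Bairaktari, Brown, Smith, Srebro, Ullman (2024). Metalearning with very few samples per task. *COLT*.
- Alon, Hanneke, Moran, Shalit (2024). On the ERM principle in meta-learning. arXiv:2411.17898.
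- Bai, Chen, Zhou, Zhao, Lee, Kakade, Wang, Xiong (2021). How important is the train-validation split in meta-learning? *ICML*.
- Baxter (2000). A model of inductive bias learning. *JAIR*.
- Bellec (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.*
- Blum, Kalai, Langford (1999). Beating the hold-out. *COLT*.
- Bousquet, Elisseeff (2002). Stability and generalization. *JMLR*.
- Bousquet, Klochkov, Zhivotovskiy (2020). Sharper bounds for uniformly stable algorithms. *COLT*.
- Cesa-Bianchi, Lugosi (2006). *Prediction, Learning, and Games*.
- Dalalyan, Salmon (2012). Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist.*
- Denevi, Ciliberto, Stamos, Pontil (2018). Learning to learn around a common mean. *NeurIPS*.
- Dewasurendra (2026). The sharp tail of uniform stability. arXiv:2608.24098.
- Donoho, Jin (2008). Higher criticism thresholding. *PNAS*.
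- Feldman, Vondrák (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*.
- Ingster (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*
- Luo, Barber (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.
- Maillard, Arlot, Lerasle (2021). Aggregated hold-out. *JMLR*.
- McShane (1934). Extension of range of functions. *Bull. AMS*.
- Nachum, Urbanke, Weinberger (2025). The structure of cross-validation error. arXiv:2511.03554.
- Nemirovski (2000). *Topics in Non-parametric Statistics*.
- Nguyen-Cung, Nguyen (2026). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.
- Saunshi, Gupta, Hu (2021). A representation learning perspective on the importance of train-validation splitting in meta-learning. *ICML*.
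- Shamir (1979). How to share a secret. *Comm. ACM*.
- Tsybakov (2003). Optimal rates of aggregation. *COLT*.
- van der Vaart, Dudoit, van der Laan (2006). Oracle inequalities for multi-fold cross validation. *Statistics & Decisions*.

## Appendix A: Proof of Theorem 1

### A.1 Upper bounds

**Lemma A.1 (Pooling).** *Let $U_j(S)$ be a score and $f_j(S)$ a predictor, with $\mathbb E\,\ell(f_j(S_t),p_t)=L_j(\Pi)$. Fix $\lambda>0$. Suppose that for every $j$ and $p$ there is a function $\xi_j(S,p)$ such that, for $S\sim p^n$,*
$$|\ell(f_j(S),p)-U_j(S)-\xi_j|\le\delta,\qquad \mathbb E\xi_j=0,\qquad \mathbb Ee^{\lambda\xi_j}\le e^{v\lambda^2}.$$
*If $\hat\jmath$ minimizes $\sum_tU_j(S_t)$, then $f_{\hat\jmath}(S_N)$ has excess loss at most $2\delta+\kappa/\lambda+v\lambda$.*

*Proof.* The index $\hat\jmath$ is symmetric in the tasks. Hence, for any $j^*$,
$$\mathbb E\,\ell(f_{\hat\jmath}(S_N),p_N)=\mathbb E\frac1N\sum_t\ell(f_{\hat\jmath}(S_t),p_t)\le\mathbb EU_{j^*}(S_1)+\delta+\mathbb E\max_j\frac1N\sum_t\xi_j(S_t,p_t).$$
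The first term is at most $L_{j^*}+\delta$. By Jensen's inequality and independence, the last is at most $(N\lambda)^{-1}\log(Me^{Nv\lambda^2})$. ∎

For the train-val method, apply Hoeffding's lemma conditionally on $S^{\sf tr}$. It gives $\delta=0$ and $v=1/(8n_2)$ for every $\lambda$. Optimizing over $\lambda$ bounds the excess loss by $\sqrt{\kappa/(2n_2)}$.

For square loss, process the $Nn_2$ validation examples one task at a time. On task $t$, expert $j$ predicts with $\mathcal A_j(S_t^{\sf tr})$. The loss is $\frac18$-exp-concave on $[-1,1]$, so exponentially weighted averaging has cumulative regret at most $8\log M$ (Cesa-Bianchi and Lugosi, 2006, Proposition 3.1).

At validation example $i$ of task $t$, the forecaster's predictor depends only on $S_1,\dots,S_{t-1}$ and the first $n_1+i-1$ examples of $S_t$. Substitute $S_N$ for $S_t$, and evaluate on a fresh example of the new task. The expected loss is unchanged. By convexity, the average of these $Nn_2$ predictors has excess loss at most $8\kappa/n_2$.

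Both losses are bounded, which gives the truncation at $1$.

### A.2 The hard instance

Call $\mathbb E[yf(x)]$ the *advantage* of a predictor. Its classification loss is $(1-\text{advantage})/2$. We use the following observation throughout. Draw $\Pi$ from a prior. If the best inner algorithm has average advantage at least $a_1$, and every meta-learner has average advantage at most $a_0$, then the minimax excess loss is at least $(a_1-a_0)/2$.

Let $\mathcal X=\{\pm1\}^{M\times d}$, and write $u_{j,c}=yx_{j,c}$. Fix $\eta\in(0,1]$ and $\gamma\in(0,1/2]$. A task from $\Pi_j$ is generated as follows.

1. Each feature in block $j$ is independently *active* with probability $\eta$. All other features are inactive.
2. Within the task, $y$ and all the $u_{j',c}$ are independent. The label is uniform. The mean of $u_{j',c}$ is $\gamma$ for active features and $0$ otherwise.

Let $P_0$ and $\mathbb E_0$ refer to uniform data, in which no feature is active. For a sample $S$ from one task, define
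$$\rho_{j,c}(S)=\prod_{(x,y)\in S}(1+\gamma yx_{j,c}).$$
The likelihood ratio of $S$ under $\Pi_j$, relative to $P_0$, is
$$\prod_{c=1}^d\big(1-\eta+\eta\rho_{j,c}(S)\big).\tag{1}$$

Let $\Lambda_j^\pm$ be the likelihood ratio of all $N$ samples together with a test example $(x,\pm1)$ of the new task. Set $D_j=(\Lambda_j^+-\Lambda_j^-)/2$. Under $P_0$, the test label is uniform and independent of everything else. Therefore a meta-learner's advantage under $\Pi_j$ equals
$$\mathbb E_0[\hat f(x)D_j].\tag{2}$$

**Lemma A.2.** *Let $\chi=d\eta^2(1+\gamma^2)^n$. Then $\mathbb E_0D_jD_{j'}=0$ for $j\ne j'$, and*
$$\mathbb E_0D_j^2\le\gamma^2\chi\,e^{(N+\gamma^2)\chi}.$$

*Proof.* Negating block $j$ of the test input preserves $P_0$, negates $D_j$ and fixes $D_{j'}$. This proves orthogonality.

If $\rho$ and $\rho'$ have mean one, then
$$\mathbb E(1-\eta+\eta\rho)(1-\eta+\eta\rho')=1+\eta^2(\mathbb E\rho\rho'-1).$$
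Put $H(v)=(1+\eta^2(v-1))^d$ and $w=(1+\gamma^2)^n$. By (1) and independence under $P_0$,
$$\mathbb E_0D_j^2=\tfrac12H(w)^T\big[H(w(1+\gamma^2))-H(w(1-\gamma^2))\big].$$
For $v\ge0$, we have $H(v)\le e^{d\eta^2v}$ and $H'(v)\le d\eta^2e^{d\eta^2v}$. The mean value theorem finishes the proof. ∎

Let $\operatorname{clip}$ denote truncation to $[-1,1]$. On a sample of size $k$, define
$$F_j(S,x)=\frac{\sum_c\rho_{j,c}(S)\,x_{j,c}}{\sqrt{d(1+\gamma^2)^k}},\qquad \mathcal A_j(S)(x)=\operatorname{clip}(10F_j(S,x)).\tag{3}$$

**Lemma A.3.** *Let $n_2\ge0$, and suppose $\sigma,\gamma>0$ satisfy*
$$\sigma^2\le\frac{\kappa}{100},\qquad\gamma^2\le\frac1{100\max\{1,n_2\}},\qquad\epsilon:=\sigma\gamma\le\frac1{10}.$$
*Set $\eta=\sigma/\sqrt{d(1+\gamma^2)^{n_1}}$. For all sufficiently large $d$:*

*(i) every meta-learner has advantage at most $0.72\epsilon$, averaged uniformly over $\Pi_1,\dots,\Pi_M$;*

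*(ii) $\mathcal A_j$, trained on $n_1$ examples, has advantage at least $0.77\epsilon$ under $\Pi_j$.*

*Proof.* We have $\chi=\sigma^2(1+\gamma^2)^{n_2}\le e^{0.01}\sigma^2$, and hence $(N+\gamma^2)\chi\le0.02\log M$. By Lemma A.2 and $M\ge2$,
$$\mathbb E_0\Big(\frac1M\sum_jD_j\Big)^2\le e^{0.01}M^{-0.98}\epsilon^2\le(0.72\epsilon)^2.\tag{4}$$
Part (i) follows from (2) and Cauchy–Schwarz.

For (ii), let $k=n_1$. Under $\Pi_j$, the variables $\rho_{j,c}(S)\,yx_{j,c}$ are i.i.d. over $c$ and bounded by $2^k$. Their mean is $\eta\gamma(1+\gamma^2)^k$. As $d\to\infty$, we have $\eta\to0$, so their variance tends to $(1+\gamma^2)^k$. The Lindeberg central limit theorem gives $yF_j\Rightarrow\mathcal N(\epsilon,1)$.

The advantage therefore tends to $\psi(\epsilon)$, where $\psi(v)=\mathbb E\operatorname{clip}(10(G+v))$ and $G$ is standard normal. We have $\psi(0)=0$ and
$$\psi'(v)=10\,\mathbb P(|G+v|\le0.1)\in[0.78,0.8]\qquad(0\le v\le0.1).\tag{5}$$
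Thus $\psi(\epsilon)\ge0.78\epsilon$. ∎

### A.3 Lower bounds in parts (a) and (b)

Take $\gamma=1/(10\sqrt{n_2})$ and $\sigma=\min\{\sqrt\kappa/10,\sqrt{n_2}\}$. Lemma A.3 gives
$$\mathfrak R(n_1,n_2)\ge\frac\epsilon{40},\qquad\epsilon=\min\Big\{\frac1{100}\sqrt{\frac\kappa{n_2}},\ \frac1{10}\Big\}.$$
This proves (a).

For (b), let $\alpha\ge0.77\epsilon$ be the common advantage in Lemma A.3(ii). Use the algorithms $\alpha\mathcal A_1,\dots,\alpha\mathcal A_{M-1}$ and the zero predictor. With probability $4/5$, let all tasks be uniform. Otherwise, choose uniformly among $\Pi_1,\dots,\Pi_{M-1}$.

Define the *gain* as one minus the square loss, that is, $\mathbb E[2yf-f^2]$. The best inner algorithm has gain at least $\alpha^2$ under each $\Pi_j$, and gain $0$ on uniform data. Its average gain is thus at least $\alpha^2/5$.

Let $\bar D=\frac1{M-1}\sum_{j<M}D_j$. Orthogonality and (4) give $\mathbb E_0\bar D^2\le2\alpha^2$. The average gain of any meta-learner is at most
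$$\mathbb E_0\Big[\tfrac25\hat f\bar D-\tfrac45\hat f^2\Big]\le\frac{\mathbb E_0\bar D^2}{20}\le\frac{\alpha^2}{10}.$$
Hence $\mathfrak R^{\rm sq}(n_1,n_2)\ge\alpha^2/10\gtrsim\min\{1,\kappa/n_2\}$. ∎

### A.4 Proof of part (c)

Part (c) is the case $\beta=1$ of the next lemma, which uses the secret-sharing scheme of Shamir (1979).

**Lemma A.4.** *For $\beta\in[0,1]$, we have $\mathfrak R_\beta(n,0)\ge\beta/4$. This holds even for algorithms whose predictions lie in $[-\beta,\beta]$.*

*Proof.* Let $q$ be an odd prime. Partition $\mathbb F_q$ into sets $C_1,C_2$ of sizes $(q\pm1)/2$. A task from $\Pi_j$ is a polynomial $Q$ of degree at most $n$. Its degree-$n$ coefficient $\alpha$ is uniform on $C_j$, and its other coefficients are independent and uniform on $\mathbb F_q$.

To draw an example, choose $w\in\mathbb F_q$ and $y\in\{\pm1\}$ uniformly and independently, and set $x=(w,Q(w)+y)$. Give $\Pi_j$ prior weight $|C_j|/q$.

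The values of $Q$ at up to $n$ distinct points are uniform, whatever $\alpha$ is. The past samples are therefore independent of $j$ and of the new task. Averaged over $j$, the new polynomial is uniform. If the test point $w$ differs from the new task's points $w_1,\dots,w_n$, then $Q(w)$ is uniform given the data and hides $y$ completely. Every meta-learner thus has average advantage at most $n/q$.

Now define the algorithms. When $w,w_1,\dots,w_n$ are distinct, each proposed test label $y'$ determines an interpolating polynomial. Let $\alpha(y')$ be its degree-$n$ coefficient. For $j=1,2$, predict
$$\beta\big(\mathbf 1\{\alpha(+1)\in C_j\}-\mathbf 1\{\alpha(-1)\in C_j\}\big).$$
Predict zero if the points are not distinct or if $j>2$. These algorithms are $\beta$-stable, because their losses lie in an interval of length $\beta$.

The true label gives the coefficient $\alpha$. The false label gives $\alpha+\delta$, where $\delta=2y/\prod_i(w-w_i)$. Given $w\notin\{w_1,\dots,w_n\}$, the shift $\delta$ is uniform on $\mathbb F_q\setminus\{0\}$ and independent of $\alpha$. So $\alpha$ and $\alpha+\delta$ lie in different parts with probability $(q+1)/(2q)$.

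The algorithm matching $\Pi_j$ therefore has average advantage at least $\beta\big(\frac12-\binom{n+1}2/q\big)$. Let $q\to\infty$. ∎

## Appendix B: Proof of Theorem 2

**Upper bound.** By Appendix A.1 and the slope condition, the train-val method has excess loss at most $sn_2+\sqrt{\kappa/(2n_2)}$. The stated choice of $n_2$ gives the claimed rate.

**Lower bound.** We treat the three terms separately.

First, Theorem 1(a) with $(n_1,n_2)=(0,n)$ supplies fixed predictors. Their learning curves are flat, so $\mathfrak R_s^{\rm full}\gtrsim\min\{1,\sqrt{\kappa/n}\}$.

Second, take the algorithms of Lemma A.4 with $\beta=s$, and let them predict zero on samples of size less than $n$. The slope condition holds, so $\mathfrak R_s^{\rm full}\ge s/4$.

Third, apply Lemma A.3 with $(n_1,n_2)=(n,0)$ and
$$\sigma=\frac{\sqrt\kappa}{10},\qquad\gamma=\min\Big\{\Big(\frac s\sigma\Big)^{1/3},\ \frac1{10},\ \frac1{10\sigma}\Big\}.$$
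Use (3) at every sample size. Under $\Pi_j$, every algorithm other than $\mathcal A_j$ has loss exactly $1/2$. By the central limit argument in Lemma A.3, the advantage of $\mathcal A_j$ on $k$ examples tends to
$$\psi\big(\epsilon(1+\gamma^2)^{(k-n)/2}\big).$$
By (5), consecutive limits differ by at most $0.4\epsilon\gamma^2=0.4\sigma\gamma^3<s$. The slope condition therefore holds for large $d$, and
$$\mathfrak R_s^{\rm full}\ge\epsilon/40\gtrsim\min\{(s\kappa)^{1/3},\sqrt\kappa,1\}.$$
Finally, if $\sqrt\kappa<(s\kappa)^{1/3}$, then $(s\kappa)^{1/3}<s$, and the second bound covers this term. Taking the largest of the three bounds completes the proof. ∎

## Appendix C: Proof of Theorem 3

We state a concentration lemma in C.1 and prove the upper bounds in C.2. The two lower-bound constructions are in C.3 and C.4, and we combine them in C.5.

### C.1 A concentration lemma

Up to constants, the following is the inequality of Nguyen-Cung and Nguyen (2026). We include a proof to keep the paper self-contained.

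**Lemma C.1.** *Let $S\sim p^n$. Suppose $|g_i(S)|\le1$ and $\mathbb E[g_i\mid S_{-i}]=0$. Suppose also that changing one coordinate other than $i$ changes $g_i$ by at most $b$. Then, for $0\le\lambda\le1/(18b)$,*
$$\log\mathbb E\exp\Big(\frac\lambda n\sum_ig_i\Big)\le\lambda^2\Big(\frac2n+324b^2\Big).$$

*Proof.* If $\lambda>n/2$, the left side is at most $\lambda\le2\lambda^2/n$. Otherwise, put $\tau=\lambda/n\le1/2$ and $\Phi=\mathbb E\prod_i(1+\tau g_i)$. Since $e^{\tau g_i}\le(1+\tau g_i)e^{\tau^2}$, it suffices to show $\Phi\le e^{324\lambda^2b^2}$.

For $i\le n$ and $m\ge1$, draw independent variables $Z_{i,m}\sim p$ and $V_{i,m}\sim\mathrm{Unif}[0,1]$. For $\mathbf m\in\{1,2,\dots\}^n$, let $S(\mathbf m)=(Z_{i,m_i})_{i\le n}$, and define thresholds
$$\theta_{i,m}=\tfrac12\big(1+\tau g_i(S(\mathbf m)_{-i},Z_{i,m})\big)\in[\tfrac14,\tfrac34].$$
Let $E_{\mathbf m}$ be the event that, for each $i$, the first $m$ with $V_{i,m}\le\theta_{i,m}$ is $m_i$. Given $S(\mathbf m)$, each trial with $m<m_i$ fails independently with probability $1/2$. Hence
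$$\mathbb P(E_{\mathbf m})=2^{-\sum_im_i}\Phi,\qquad\sum_{\mathbf m}\mathbb P(E_{\mathbf m})=\Phi.$$

Call $i$ *$r$-fragile* if $|V_{i,m}-\theta_{i,m}|\le\tau br/2$ for some $m\le m_i$. Let $G_{\mathbf m}$ be the event that, for some $r\ge2$, at least $r$ coordinates are $r$-fragile.

Suppose $E_{\mathbf m}$ and $E_{\mathbf m'}$ both hold, and the two vectors differ in $r\ge1$ coordinates. In each such coordinate, trial $\min\{m_i,m_i'\}$ succeeds for one vector and fails for the other. Its two thresholds differ by at most $\tau b(r-1)/2$. It follows that $r\ge2$ and that $G_{\mathbf m}$ holds. So the events $E_{\mathbf m}\setminus G_{\mathbf m}$ are disjoint.

Given $S(\mathbf m)$ and $E_{\mathbf m}$, the coordinates are independent. Coordinate $i$ is $r$-fragile with probability at most
$$(m_i-1)\frac{\tau br/2}{1/2}+\frac{\tau br/2}{1/4}=(m_i+1)\tau br.$$
Let $\omega=9\lambda b\le1/2$. Using $\sum_{m\ge1}(m+1)2^{-m}=3$ and $\binom nr\le(en/r)^r$, we get
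$$\sum_{\mathbf m}\mathbb P(E_{\mathbf m}\cap G_{\mathbf m})\le\Phi\sum_{r\ge2}\binom nr(3\tau br)^r\le\Phi\sum_{r\ge2}\omega^r\le2\omega^2\Phi.$$
Disjointness now gives $\Phi\le(1-2\omega^2)^{-1}\le e^{4\omega^2}$. ∎

### C.2 Upper bounds

**Cross-validation.** Apply Lemma A.1 with $\delta=0$ and $\xi_j=\ell(f_j(S),p)-U_j(S)$. Since $\xi_j$ is an average of train-val errors, Jensen's inequality preserves the bound $\sqrt{\kappa/(2n_2)}$.

We can also write $\xi_j=\frac1n\sum_ig_i$. Here $g_i$ is the average of
$$\ell(\mathcal A_j(S^{\sf tr}),p)-\ell(\mathcal A_j(S^{\sf tr}),z_i)$$
over the $n_2$ shifts that hold out example $i$. Lemma C.1 applies with $b=2\beta$. Take $v=2/n+1296\beta^2$ and $\lambda=\min\{\sqrt{\kappa/v},1/(36\beta)\}$. The excess loss is at most
$$2\sqrt{\kappa v}+36\beta\kappa\lesssim\sqrt{\kappa/n}+\beta(\sqrt\kappa+\kappa).\tag{6}$$

**Train-train.** Let $S^{i,z'}$ be $S$ with example $i$ replaced by $z'$. Following Bousquet et al. (2020), set
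$$g_i=\mathbb E_{z'\sim p}\big[\ell(\mathcal A_j(S^{i,z'}),p)-\ell(\mathcal A_j(S^{i,z'}),z_i)\big].$$
Lemma C.1 again applies with $b=2\beta$. Lemma A.1 applies with $\xi_j=\frac1n\sum_ig_i$ and $\delta=2\beta$. This adds $4\beta$ to (6), which gives the upper bound in part (b).

### C.3 Lower bound for many tasks

**Lemma C.2.** *For $n_2\ge1$ and $\beta>0$,*
$$\mathfrak R_\beta(n_1,n_2)\gtrsim\min\{1,\sqrt\kappa\}\cdot\min\big\{n_2^{-1/2},\ \beta/\sqrt{\log(en)}\big\}.$$

*Proof.* Let $h=\sqrt{2\log(10^7n)}$. Apply Lemma A.3 with
$$\sigma=\tfrac1{10}\min\{1,\sqrt\kappa\},\qquad\gamma=\tfrac1{10}\min\{n_2^{-1/2},\beta/h\}.$$
Fix $j$. For $I\subseteq[n_1]$, define $F_j^I$ by omitting the examples in $I$ from the products in (3), while keeping the denominator. Call $(S,x)$ *good* if $|F_j-F_j^I|\le\gamma h|I|$ for all $I$.

Under $P_0$, as $d\to\infty$, the difference $F_j-F_j^I$ tends to a centered Gaussian of variance $1-(1+\gamma^2)^{-|I|}\le\gamma^2|I|$. A union bound gives
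$$\limsup_{d\to\infty}P_0(\text{not good})\le\sum_{r\ge1}2n^re^{-h^2r/2}<10^{-6}.$$

Suppose $(S,x)$ and $(S',x)$ are good and the samples differ exactly on $I$. Their values of $F_j^I$ agree, so their predictions differ by at most $20\gamma h|I|\le2\beta|I|$. With $d_H$ denoting Hamming distance, define the extension of McShane (1934):
$$\tilde{\mathcal A}_j(S)(x)=\operatorname{clip}\Big(\min_{S':\,(S',x)\text{ good}}\big\{\mathcal A_j(S')(x)+2\beta\,d_H(S,S')\big\}\Big).$$
Set it to zero if no such $S'$ exists. This algorithm is $\beta$-stable and agrees with $\mathcal A_j$ on good pairs.

Apply (2) and Lemma A.2 to a single task with $n_1$ examples. In that case $\chi=\sigma^2$, so $\mathbb E_0D_j^2\le4\epsilon^2$. By Cauchy–Schwarz, the extension changes the advantage by at most $2\cdot2\epsilon\cdot10^{-3}$ for large $d$. The bound in Lemma A.3(i) is unaffected. Hence $\mathfrak R_\beta(n_1,n_2)\ge\epsilon/50$. ∎

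### C.4 Lower bound for few tasks

**Lemma C.3.** *For $\kappa\ge2500$, $n_2\ge0$ and $\beta>0$, with the convention $1/0=\infty$,*
$$\mathfrak R_\beta(n_1,n_2)\gtrsim\min\{1,\ \sqrt{\kappa/n_2},\ \beta\kappa\}.$$

*Proof.* We use the task distributions of A.2 with
$$a=\frac{1250}\kappa\le\frac12,\qquad\gamma=\min\Big\{\frac12,\ \frac1{\sqrt{an_2}},\ \frac\beta{6a}\Big\}.$$
It suffices to prove $\mathfrak R_\beta(n_1,n_2)\ge\gamma/96$.

**Choice of $\eta$ and $d$.** Let $P_+$ and $\mathbb E_+$ refer to an active feature. Let $\rho$ be its likelihood ratio on $n_1$ examples. Choose $\rho_*>0$ to maximize $v\mapsto v^aP_+(\rho\ge v)$. Put $q=P_+(\rho\ge\rho_*)$ and $\rho_0=e^{-1/a}\rho_*$. By maximality,
$$P_+(\rho\ge v)\le eq\,(\rho_0/v)^a\qquad\text{for all }v>0.\tag{7}$$
Set $\eta=\min\{1,1/\rho_0\}$ and $d=\lceil1/(12\eta q)\rceil$. Then $1/12\le d\eta q\le2$.

**The inner algorithms.** Let $\mathcal A_j(S)(x)=\sum_cw_cx_{j,c}$, where $w_c$ is the truncation to $[0,1]$ of
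$$a\log\frac{\rho_{j,c}(S)}{\max\{\rho_0,\ \max_{c'\ne c}\rho_{j,c'}(S)\}}.$$
At most one weight is nonzero. Replacing an example changes each $\log\rho_{j,c}$ by at most $3\gamma$, and hence each weight by at most $6a\gamma$. At most two weights change, so the loss changes by at most $6a\gamma\le\beta$.

Since $\rho=dP_+/dP_0$, inequality (7) gives $P_0(\rho\ge\rho_0)\le eq/\rho_0$. Under $\Pi_j$, a given feature of block $j$ therefore reaches $\rho_0$ with probability at most
$$\eta eq+(1-\eta)eq/\rho_0\le2e\eta q.$$
Consider the event that some active feature reaches $\rho_*$ while all other features of the block stay below $\rho_0$. Its probability is at least
$$d\eta q\,\big(1-2e(d-1)\eta q\big)\ge1/24.$$
On this event, that feature has weight one. The advantage equals $\gamma\,\mathbb E\sum_{c\text{ active}}w_c$, so it is at least $\gamma/24$.

**Reduction to relative entropy.** Choose $j$ uniformly. Let $m=\lceil1/(a\gamma^2)\rceil$, so that $n_2\le m\le2/(a\gamma^2)$. Extend every sample to $n+m$ examples, and let $K$ be the KL divergence of their joint law from $P_0$.

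Consider the conditional law of one extra example given $S_1,\dots,S_N$, and let $\Delta$ be its expected KL divergence from uniform. By exchangeability, $\Delta$ is the same for all $Nm$ extra examples. The chain rule, together with the fact that conditioning reduces entropy, gives $K\ge Nm\Delta$.

Every predictor has zero advantage on uniform data. By Pinsker's and Jensen's inequalities, every meta-learner has average advantage at most
$$\sqrt{2\Delta}\le\sqrt{2K/(Nm)}.\tag{8}$$

**Bounding $K$.** Let $\Lambda_j$ be the likelihood ratio of the extended data under $\Pi_j$, and put $b=a/2$. Under $\Pi_1$, the variables $\Lambda_2,\dots,\Lambda_M$ have mean one and are independent of $\Lambda_1$. Symmetry, Jensen's inequality and $\log(1+v)\le v^b/b$ give
$$K=\mathbb E_{\Pi_1}\log\frac{\sum_j\Lambda_j}M\le\mathbb E_{\Pi_1}\log\Big(1+\frac{\Lambda_1}M\Big)\le\frac{\mathbb E_{\Pi_1}\Lambda_1^b}{bM^b}.\tag{9}$$

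By (1), $\Lambda_1$ is a product of $Nd$ independent factors $1-\eta+\eta\rho W$. Here $W$ is the feature's likelihood ratio on the last $n_2+m$ examples. For an inactive feature, the $b$-th moment of the factor is at most one, by Jensen's inequality.

For an active feature, $W$ is independent of $\rho$, and $\mathbb E_+W^a\le(1+\gamma^2)^{2ma}\le e^4$. Since $\eta\rho_0\le1$, inequality (7) yields $P_+(\eta\rho W\ge v)\le e^5qv^{-a}$. Thus
$$\mathbb E_+(1+\eta\rho W)^b-1\le e^5q\int_0^\infty b(1+v)^{b-1}v^{-a}\,dv\le e^5q\Big(\frac b{1-a}+\frac b{a-b}\Big)\le2e^5q.$$
It follows that
$$\mathbb E_{\Pi_1}\Lambda_1^b\le(1+2e^5\eta q)^{Nd}\le e^{600N}.$$

Since $M^b=e^{625N}$, inequality (9) gives $K\le2e^{-25}/a$. By (8), every meta-learner has average advantage at most $2e^{-12.5}\gamma<\gamma/48$. The excess loss is therefore at least $\gamma/96$. ∎

### C.5 Proof of main theorem

The upper bounds were proved in C.2. Fixed predictors are $0$-stable, so Theorem 1(a), applied with the split $(0,n)$, gives
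$$\mathfrak R_\beta(n_1,n_2)\gtrsim\min\{1,\sqrt{\kappa/n}\}\qquad\text{for all }\beta\ge0,\ n_2\ge0.\tag{10}$$
This settles $\beta=0$, so assume $\beta>0$.

For part (a), use Lemma C.2 when $\kappa<2500$ and Lemma C.3 otherwise. In both cases,
$$\mathfrak R_\beta(n_1,n_2)\gtrsim\min\{1,\ \sqrt{\kappa/n_2},\ \beta'(\sqrt\kappa+\kappa)\}.$$
Together with (10), this gives $\mathfrak R_\beta(n_1,n_2)\gtrsim r(\beta')$.

For part (b), Lemma A.4 gives $\mathfrak R_\beta(n,0)\ge\beta/4$. This also covers the term $\beta\kappa$ when $\kappa<2500$. For larger $\kappa$, Lemma C.3 gives $\mathfrak R_\beta(n,0)\gtrsim\min\{1,\beta\kappa\}$. Combining these bounds with (10) completes the proof. ∎
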